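# Deciding Hereditary Splitting for Function-Free Answer Set Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting theorems give sufficient conditions for the stable models of a program to be the common stable models of its parts. The known conditions based on dependency graphs survive the deletion of ground rules. We study the weakest condition with this property, *hereditary splitting*, which says that every set of ground instances splits. Our setting is function-free disjunctive programs with comparisons, quantifier-free intensionality statements, guarded universal contexts, and finite linearly ordered domains of any size. We prove that hereditary splitting is decidable and 2NEXPTIME-complete, although the smallest counterexample can have non-elementary size. When each part derives only its own atoms, we also characterize it by a first-order condition, which gives a splitting theorem with a converse.

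## Introduction

The splitting method of Lifschitz and Turner (1994) is a basic tool for reasoning about an answer set program one part at a time. Its hypothesis has been weakened repeatedly: for propositional modules (Oikarinen and Janhunen 2008), for first-order formulas (Ferraris et al. 2009), and for infinitary formulas (Harrison and Lifschitz 2016). Fandinno and Lierler (2023) made it sensitive to the arguments of predicates by introducing *intensionality statements*. They observe that their condition is undecidable in the presence of arithmetic, and leave its automation for future work.

All these theorems forbid positive recursion between the parts, which is more than splitting requires. Consider the program

$$
\begin{aligned}
sent(X,Y) &\leftarrow start(X,Y) &&(1)\\
sent(Y,X) &\leftarrow sent(X,Y),\ accepted(X,Y) &&(2)\\
accepted(X,Y) &\leftarrow sent(X,Y),\ not\ blocked(X,Y). &&(3)
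\end{aligned}
$$

Even its ground dependency graph has a cycle through $sent(d,c)$, $accepted(c,d)$ and $sent(c,d)$. Nevertheless, the program splits into rules (1–2) and rule (3), and so does every finite set of its ground instances.

We call this last property *hereditary splitting*. Deleting ground rules never adds an edge to a dependency graph, so each of the graph conditions above implies it. So will any future condition that survives the deletion of ground rules. Hereditary splitting is therefore the limit of this line of refinements, and we ask whether it can be recognized.

We show that it can, for function-free disjunctive programs with comparisons over finite ordered domains. Intensionality statements are quantifier-free, and assumptions about the context are guarded universal sentences. The rules themselves need not be guarded, and there is no restriction on negation, recursion or arity. In this setting we prove three theorems.

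- When each part derives only its own atoms, hereditary splitting holds exactly if it is witnessed by quantifier-free definable sets of atoms (Theorem 1).
- Hereditary splitting is decidable and 2NEXPTIME-complete (Theorem 2).
- The same procedure decides the hereditary correctness of other rule-by-rule translations, including completion and shifting (Theorem 3).

In contrast, ordinary splitting on all finite inputs is undecidable (Proposition 1), as is uniform equivalence of function-free programs (Eiter et al. 2005).

For a single ground program, the closest earlier notion is that of an elementary loop (Gebser, Lee, and Lierler 2011), on which our condition is modeled. The difficulty here is to handle all groundings at once. The closest technique is that of Barsukov, Pinsker, and Rydval (2025), who use structural Ramsey theory to decide containment for guarded monotone SNP. That language has neither comparisons nor minimality. In our setting, every atom introduced by a Ramsey construction needs a justification of its own. The construction must therefore be iterated, and then closed off within a finite linear order.

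After the preliminaries, we define hereditary splitting and state the results, first for splitting and then for general translations. The proofs follow the references.

## Preliminaries

**Ordered interpretations.** A signature consists of finitely many predicate symbols and a finite nonempty set of object constants. There are no other function symbols. An *atom* has the form $p(\mathbf t)$, and a *comparison* has the form $t_1=t_2$ or $t_1<t_2$. Throughout, an *interpretation* has a finite domain on which $<$ is a strict linear order. Different constants may have the same value. By $At(I)$ we denote the set of atoms $p(\mathbf d)$ true in $I$, where $\mathbf d$ is a tuple of domain elements.

**Disjunctive logic programs.** A *rule* is a formula $B\to H$, also written $H\leftarrow B$. Here $H$ is a possibly empty disjunction of atoms, and $B$ is a conjunction of atoms, comparisons, and formulas $\neg F$ with $F$ quantifier-free. The atoms that are conjuncts of $B$ form the set $B^+$. A *program* is a finite set of rules. An *instance* over $I$ is a rule together with an assignment of domain elements to its variables.

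An instance $B\to H$ *supports* a set $\mathcal Y\subseteq At(I)$ if

- $I\models B$ and $B^+\cap\mathcal Y=\emptyset$, and
- the atoms of $H$ that are true in $I$ form a nonempty subset of $\mathcal Y$.

A set is *unfounded* for a set $G$ of instances if it is nonempty and no member of $G$ supports it (cf. Leone, Rullo, and Scarcello 1997).

**Intensionality statements.** We use the quantifier-free case of the definitions of Fandinno and Lierler (2023). An *intensionality statement* $\lambda$ assigns a quantifier-free formula $\lambda^p(\mathbf X)$ to each predicate $p$. We do not need their requirement that $\lambda^p$ mention only extensional predicates. Comparisons are always extensional. Let

$$At(I,\lambda)=\{p(\mathbf d)\in At(I)\mid I\models\lambda^p(\mathbf d)\}.$$

An interpretation $I$ is a *$\lambda$-stable model* of $G$ if $I\models G$ and no subset of $At(I,\lambda)$ is unfounded for $G$.

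This agrees with their definition in the logic of here-and-there. Indeed, $\langle At(I)\setminus\mathcal Y,I\rangle$ satisfies their excluded middle axioms iff $\mathcal Y\subseteq At(I,\lambda)$. It violates an instance true in $I$ iff that instance supports $\mathcal Y$.

Statements $\lambda_1,\dots,\lambda_n$ form a *partition* of $\lambda$ if, for every $p$, the formulas $\lambda_i^p$ are mutually exclusive and their disjunction is equivalent to $\lambda^p$. A program is *negative* on $\lambda$ if, for every $I$, none of its instances has both a true body and a head atom in $At(I,\lambda)$.

**Contexts.** A *context* is a finite set of sentences, each of which is either quantifier-free or of the form $\forall\mathbf X\,(A\to F)$. Here $F$ is quantifier-free and $A$ is an atom containing all the variables $\mathbf X$. A context can say, for example, that constants are distinct, that an input relation is symmetric, or that $next(T,T')$ implies $T<T'$.

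## Hereditary Splitting

Let $\Pi=\Pi_1\cup\dots\cup\Pi_n$ be a program, $\{\lambda_1,\dots,\lambda_n\}$ a partition of $\lambda$, and $\Psi$ a context. A *selection* over $I$ is any set $G$ of instances of $\Pi$ over $I$. By $G_i$ we denote the set of those members of $G$ whose rule belongs to $\Pi_i$.

We say that $\Pi$ *splits hereditarily* if, for every model $I$ of $\Psi$ and every selection $G$ over $I$, the following are equivalent:

- $I$ is a $\lambda$-stable model of $G$;
- $I$ is a $\lambda_i$-stable model of $G_i$ for every $i$.

A pair $(I,G)$ violating this equivalence is a *counterexample*.

The property is preserved when tests on the input are added to rule bodies. It also gives a sufficient condition for programs with arithmetic. For instance, replacing $T+1$ by a new variable $T'$ and adding $T<T'$ to the body only creates more instances. If the relaxed program splits hereditarily, then every finite grounding of the original program splits.

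Without the quantification over selections, decidability fails.

**Proposition 1.** *It is undecidable whether the equivalence above holds for every $I$ when $G$ consists of all instances of $\Pi$. This is so even for definite programs and the empty context.*

With it, testing small groundings is not enough. Let $m_1=4$ and $m_{k+1}=\binom{m_k}{\lfloor m_k/2\rfloor}$. The sequence $4, 6, 20, 184756,\dots$ grows faster than any fixed tower of exponentials.

**Proposition 2.** *For every $k\ge1$ there is a program with eleven rules and $O(k)$ symbols that does not split hereditarily under the empty context, but for which every counterexample has more than $m_k$ domain elements.*

## Splitting Theorem with Simple Sets

We first treat splitting, and then general rule-by-rule translations.

### Splitting Disjunctive Programs

For $\mathcal X\subseteq At(I)$, let $(I,\mathcal X)$ be the expansion of $I$ by a new predicate $\hat p$ for each $p$, where $\hat p(\mathbf d)$ is true iff $p(\mathbf d)\in\mathcal X$. A set $\mathcal Y$ is *simple* in $(I,\mathcal X)$ if it contains an atom, with arguments $\mathbf d$, such that

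$$\mathcal Y=\{p(\mathbf e)\in At(I)\mid (I,\mathcal X)\models\mu^p(\mathbf d,\mathbf e)\}$$

for some quantifier-free formulas $\mu^p$. Thus a simple set is described by an intensionality statement with parameters, such as the statement $T\le t$ that splits an action description at time $t$.

**Theorem 1 (Hereditary Splitting Theorem).** *Let $\Pi=\Pi_1\cup\dots\cup\Pi_n$ be a function-free disjunctive program, $\{\lambda_1,\dots,\lambda_n\}$ a quantifier-free partition of $\lambda$, and $\Psi$ a guarded universal context. Assume that $\Pi_i$ is negative on $\lambda_j$ whenever $i\ne j$. Over finite ordered interpretations, the following are equivalent:*

*(a) $\Pi$ splits hereditarily.*

*(b) For every model $I$ of $\Psi$ and every nonempty $\mathcal X\subseteq At(I,\lambda)$, there are an index $i$ and a set $\mathcal Y\subseteq At(I,\lambda_i)$, simple in $(I,\mathcal X)$, such that every instance of $\Pi$ that supports $\mathcal Y$ also supports $\mathcal X$.*

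The substance of the theorem is that simple sets suffice. Up to equivalence, there are finitely many choices of the formulas $\mu^p$. Hence (b) says that a single first-order sentence holds in all finite ordered interpretations.

For rules (1–3), let $\lambda_1$ make $sent$ intensional and let $\lambda_2$ make $accepted$ intensional. Condition (b) follows from three cases.

- If $\mathcal X$ contains $sent(c,d)$ and $sent(d,c)$, let $\mathcal Y$ consist of these atoms. No instance of (2) supports it.
- If $\mathcal X$ contains $accepted(c,d)$ but not $sent(c,d)$, take $\mathcal Y=\{accepted(c,d)\}$.
- Otherwise, $\mathcal X$ contains some $sent(d,c)$ but neither $sent(c,d)$ nor $accepted(c,d)$. Take $\mathcal Y=\{sent(d,c)\}$.

Finiteness of the order matters. The rules

$$p(T')\leftarrow q(T),\ T<T' \qquad\qquad q(T')\leftarrow p(T),\ T<T'$$

split hereditarily: let $\mathcal Y$ consist of one atom of $\mathcal X$ with the least argument. Over the integers they do not split, as the interpretation making all atoms true shows.

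Within our setting, Theorem 1 of Fandinno and Lierler (2023) corresponds to simple sets without parameters. Their graph has vertices $(p,\lambda_i)$, and they require each cycle to stay within one $\lambda_i$. Choose a strongly connected component that meets $\mathcal X$ and from which no other such component is reachable. The atoms of $\mathcal X$ in this component form a set as required in (b).

The next result does not assume negativity.

**Theorem 2 (Decidability).** *Hereditary splitting over finite ordered interpretations is 2NEXPTIME-complete for function-free disjunctive programs, quantifier-free partitions and guarded universal contexts. Hardness holds already for two parts and the empty context.*

When selections may add arbitrary facts, the partition need not be supplied by the user.

**Corollary 1.** *In the setting of Theorem 2, let $\Pi$ contain the rule $\top\to p(\mathbf X)$ for every predicate $p$, and take every $\Pi_i$ to be $\Pi$. Among the quantifier-free partitions of $\lambda$ for which $\Pi$ splits hereditarily, there is one that refines all others, and it is computable.*

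### Arbitrary Rule-by-Rule Translations

A *reading* of $\Pi$ is a nonempty finite list of pairs $(\tau_j,\lambda_j)$. Each $\lambda_j$ is an intensionality statement, and each $\tau_j$ maps every rule $R$ of $\Pi$ to a finite set of rules without new variables. We require the conjunction of all the sets $\tau_j(R)$ to be classically equivalent to $R$ as an open formula.

We apply $\tau_j$ to an instance by keeping its assignment. A reading *accepts* $(I,G)$ if $I$ is a $\lambda_j$-stable model of $\tau_j(G)$ for every $j$.

**Theorem 3.** *Given a function-free disjunctive program, two readings with quantifier-free intensionality statements, and a guarded universal context $\Psi$, it is decidable in 2NEXPTIME whether the readings accept the same pairs $(I,G)$. Here $I$ ranges over finite ordered models of $\Psi$, and $G$ over selections.*

The ordinary reading is the single pair $(\mathrm{id},\lambda)$. The *split reading* consists of the pairs $(\tau_i,\lambda_i)$, where $\tau_i(R)=\{R\}$ if $R\in\Pi_i$ and $\tau_i(R)=\emptyset$ otherwise. These two readings agree exactly when $\Pi$ splits hereditarily.

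Putting $\neg\neg$ before each atom of $B^+$ gives a reading that accepts the supported models, that is, the models of the completion. Shifting disjunctive heads into bodies gives another reading. Theorem 3 thus decides, in our setting, the weakest hereditary hypotheses for the theorems of Fages (1994) and of Ben-Eliyahu and Dechter (1994).

## Conclusions

For function-free disjunctive programs over finite ordered domains, with quantifier-free partitions and guarded universal contexts, the weakest splitting condition that survives deletion of ground rules is decidable. Under negativity, intensionality statements with parameters always witness it.

The procedure is not practical as it stands. It treats arithmetic only through relaxation, and it does not cover quantifiers in rule bodies or infinite stable models. The sufficient conditions of Fandinno and Lierler (2023) do cover these. Which small families of simple sets suffice for common encodings remains to be studied.

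## Support Problems

We isolate the problem to which Theorems 1 and 3 reduce.

A *support problem* consists of a context $\Psi$, a set of *goal* predicates, and a nonempty finite list of pairs $(\Delta_j,\lambda_j)$ of programs and intensionality statements.

- A *$j$-defect* of $I$ is a subset of $At(I,\lambda_j)$ that is unfounded for the set of all instances of $\Delta_j$. We do not require $I\models\Delta_j$.
- A *defect* is a $j$-defect for some $j$. A true atom is *founded* if it belongs to no defect.
- A *candidate* is a model of $\Psi$ in which some atom with a goal predicate is true.
- A *solution* is a candidate without defects.

As before, a set is *simple* if it is defined by quantifier-free formulas, now over the signature of the problem, with the arguments of one of its atoms as parameters.

**Theorem 4.** *A support problem has a solution iff it has a candidate without simple defects. The nonexistence of a solution is in 2NEXPTIME.*

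A *restriction* of $I$ is the interpretation induced on a subset of its domain that contains the values of all constants. An *embedding* is an isomorphism onto a restriction.

**Lemma 1.** *Let $W$ be a restriction of $I$ and $\mathcal Y$ a $j$-defect of $I$. Then $\mathcal Y\cap At(W)$ is empty or a $j$-defect of $W$. Hence an atom founded in $W$ is founded in $I$.*

*Proof.* Quantifier-free formulas have the same values in $W$ and in $I$. So $\mathcal Y\cap At(W)\subseteq At(W,\lambda_j)$, and any instance over $W$ that supports this set also supports $\mathcal Y$ in $I$. ∎

### Types and Certificates

The *scope* $[a]$ of a true atom $a$ is the set of its arguments and of the values of all constants. Let $r$ be the largest arity, and let $w$ be $r$ plus the number of constants.

The *type* $tp(a)$ is the isomorphism type of the restriction to $[a]$, with $a$ marked. The type $tp(a,b)$ is that of the restriction to $[a]\cup[b]$, with $a$ and $b$ marked. There are at most doubly exponentially many types, and each is described by a quantifier-free formula.

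The type of $a$ is *admissible* if the restriction to $[a]$ satisfies $\Psi$. By the form of contexts, an interpretation with at least one true atom satisfies $\Psi$ iff all its true atoms have admissible types. A *move* from $tp(a)$ to $tp(b)$ is a type $tp(a,b)$ for which both are admissible.

Let $t$ be an admissible type and $Z$ a set of moves from $t$. By $\mathcal K(t,Z)$ we denote the class of pairs $(W,a)$ such that $a\in At(W)$ has type $t$ and $tp(a,b)\in Z$ for all $b\in At(W)$. Embeddings between members are required to preserve $a$.

We use the following theorem of Nešetřil and Rödl (1983), in the form given by Hubička and Konečný (2026, Theorem 2.9).

> Let $L$ be a relational language containing $<$. Let $\mathcal F$ be a set of finite $L$-structures, in each of which any two distinct elements occur together in a tuple of a relation other than $<$. Consider the finite linearly ordered $L$-structures in which no member of $\mathcal F$ embeds. For any such $A$ and $B$ and any number of colors, there is such a $C$ with the following property: every coloring of the copies of $A$ in $C$ is constant within some copy of $B$.

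**Lemma 2.** *Assume that $\mathcal K(t,Z)$ is nonempty.*

1. *Any finitely many members embed in a common member.*
2. *For every member $B$ there is a member $C$ such that, for every $\mathcal Y\subseteq At(C)$, there is a copy of $B$ in $C$ within which membership of a true atom $b$ in $\mathcal Y$ depends only on $tp(a,b)$.*

*Proof.* Identify the scope of the marked atom with a fixed set $P$, interpreted according to $t$. Encode a member $W$ as an ordered relational structure on the elements outside $P$, using

- a unary *label* for each of the $|P|+1$ intervals determined by $P$, and
- a relation for each predicate and each way of fixing some (possibly none), but not all, of its arguments to elements of $P$.

Conversely, any ordered structure in which each element has exactly one label can be decoded. Add $P$, place each element in its interval, and keep the given order within each interval. Decoding inverts encoding and preserves embeddings.

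Let $\mathcal F$ contain the one-element structures that do not have exactly one label. Let it also contain the properly labeled ordered structures whose elements all occur in a single tuple of a relation of the second kind and whose decoding is not in $\mathcal K(t,Z)$.

An ordered structure omits $\mathcal F$ iff it decodes to a member. Indeed, $tp(a,b)$ depends only on $P$ and the arguments of $b$. If these all lie in $P$, then $tp(a,b)\in Z$ because the class is nonempty. A disjoint union of encodings omits $\mathcal F$ under any common extension of their orders, which proves the first claim.

For the second claim, apply the Nešetřil–Rödl theorem successively, once for each isomorphism type of nonempty substructures with at most $r$ elements in the encoding of $B$. We obtain $C$ such that every coloring of its nonempty subsets of size at most $r$, with a prescribed number of colors, depends only on the isomorphism type within some copy of $B$.

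Color a subset $S$ by the atoms of $\mathcal Y$ whose arguments lie in $S\cup P$, with each element of $S$ replaced by its position in the order of $S$. The number of colors does not depend on $C$. Suppose that $tp(a,b)=tp(a,b')$ in the resulting copy. Then the arguments of $b$ and of $b'$ outside $P$ form isomorphic substructures, under an isomorphism carrying $b$ to $b'$. Hence $b\in\mathcal Y$ iff $b'\in\mathcal Y$. ∎

We call $Z$ *feasible* at $t$ if $a$ is founded in some $(W,a)\in\mathcal K(t,Z)$. For a set $U$ of moves, put

$$U(W,a)=\{b\in At(W)\mid tp(a,b)\in U\}.$$

A pair $(j,U)$ *works* on $(W,a)$ if $U(W,a)$ is a $j$-defect containing $a$. It is a *certificate* for $(t,Z)$ if it works on all members of $\mathcal K(t,Z)$. Certificates play the role of the recolorings of Barsukov, Pinsker, and Rydval (2025).

**Lemma 3.** *$Z$ is infeasible at $t$ iff there is a certificate for $(t,Z)$. Certificates can be checked in doubly exponential time.*

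*Proof.* A certificate clearly excludes feasibility. Suppose that there is none. For each of the finitely many pairs $(j,U)$, choose a member on which it does not work, and embed all these members in one member $B$. By Lemma 1, no pair works on $B$.

Take $C$ from Lemma 2, and suppose that $a$ belongs to a $j$-defect $\mathcal Y$ of $C$. In some copy $B'$ of $B$, the set $\mathcal Y\cap At(B')$ has the form $U(B',a)$. By Lemma 1, $(j,U)$ works on $B'$, a contradiction. So $a$ is founded in $C$, and $Z$ is feasible.

If $(j,U)$ does not work on $(W,a)$, then one of three things happens: $a\notin U(W,a)$, some atom of $U(W,a)$ lies outside $At(W,\lambda_j)$, or some instance of $\Delta_j$ supports $U(W,a)$. The failure persists in the restriction to $[a]$ and the elements of that atom or instance. So it suffices to inspect members with polynomially many elements, and there are doubly exponentially many of these. ∎

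### A Game for Finite Orders

The game has two players. Builder first chooses an admissible type with a goal predicate. In a round at type $t$, she offers a set $Z$ that is feasible at $t$, and she loses if there is none. Spoiler then picks a move in $Z$, which determines the next type.

A *place* of a type is an argument position or a constant. A move determines how the value at each place of its first type compares with the value at each place of its second type. A *thread* is a choice of one place in each of a sequence of consecutive rounds, such that the values never decrease or never increase. A step of a thread is *strict* if the value changes. Spoiler wins an infinite play iff it has a thread with infinitely many strict steps. Similar conditions occur in size-change termination (Lee, Jones, and Ben-Amram 2001) and in constraint automata (Demri and Quaas 2023).

A nondeterministic Büchi automaton with $O(w)$ states recognizes Spoiler's wins by guessing the thread. It has an equivalent deterministic parity automaton with $2^{O(w\log w)}$ states (Piterman 2007). Taking the product gives a finite parity game. Builder's *positions* in it are pairs $(t,q)$ of a type and an automaton state. Such games are determined, and each player has a positional strategy that wins on that player's whole winning region (Emerson and Jutla 1991).

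**Lemma 4.** *If some candidate $I$ has no simple defects, then Builder wins.*

*Proof.* For $a\in At(I)$, let $Z_a=\{tp(a,b)\mid b\in At(I)\}$. A certificate for $(tp(a),Z_a)$ would work on $(I,a)$ and give a simple defect. So $Z_a$ is feasible by Lemma 3.

Builder keeps a current atom $a$ of $I$, initially a goal atom, and offers $Z_a$. When Spoiler picks $tp(a,b)$, she replaces $a$ by $b$. Every thread is then a monotone sequence in the finite domain of $I$, so it has finitely many strict steps. ∎

Now assume that Builder wins, and fix a positional winning strategy. For each winning position $(t,q)$, where she offers $Z$, fix a member of $\mathcal K(t,Z)$ whose marked atom is founded. Let $\beta$ bound the sizes of these finitely many interpretations.

Unfold the strategy into a tree. Each node $v$ has a position and a copy $(W_v,a_v)$ of the interpretation fixed for that position. The root has the initial position. For each $b\in At(W_v)$, node $v$ has a child $v'$ whose position results from the move $tp(a_v,b)$. Choose the copy at $v'$ so that $a_{v'}=b$ and all its elements outside $[b]$ are new. Then $W_v$ and $W_{v'}$ agree on $[b]$. An element is *born* at the highest node containing it.

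Let $\prec$ be the union of the orders of all the $W_v$. Two linear orders that agree on their intersection have a common linear extension. By induction, the transitive closure $\prec^*$ is a strict partial order that agrees with the order of each $W_v$.

**Lemma 5.** *The lengths of chains $y_1\prec y_2\prec\dots\prec y_\ell$ are bounded.*

*Proof.* Let $h$ be $w$ times the number of positions. A thread along a branch has at most $h$ strict steps. Otherwise, two strict steps would start at the same position and place. Spoiler could then repeat the moves between them forever and defeat the strategy.

Next we show that if no branch contains the birth nodes of more than $d$ elements of a chain, then the chain has fewer than $2^d$ elements. Consecutive elements lie in a common $W_v$, so their birth nodes are comparable in the tree. It follows that a birth node of least depth is an ancestor of, or equal to, all the others. Removing an element born there leaves two chains, each satisfying the hypothesis with $d-1$. The claim follows by induction on $d$.

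Suppose that chains are unbounded. At most $\beta$ elements are born at one node, so there are chains with arbitrarily many elements born at distinct nodes of one branch $v_0,v_1,\dots$. A long sequence has a long monotone subsequence. So, with $s=h+3$, we find elements $z_1,\dots,z_s$ that are monotone under $\prec^*$ and are born at $v_{n_1},\dots,v_{n_s}$, where $n_1<\dots<n_s$. By symmetry, assume that they increase.

Write $S_i=[a_{v_i}]$. For $i>0$, the interpretations inside and outside the subtree at $v_i$ share only $S_i$. So any $\prec$-path from an element of $W_{v_{i-1}}$ to an element in that subtree meets $S_i$. Applying this repeatedly between $z_l$ and $z_{l+1}$ gives elements $x_i\in S_i$ with

$$z_l\preceq x_{n_l+1}\preceq\dots\preceq x_{n_{l+1}}\preceq z_{l+1}.$$

The last inequality is strict, because $z_{l+1}$ is born at $v_{n_{l+1}}$ and so is not in $S_{n_{l+1}}$. Together, the $x_i$ form a thread with at least $s-2>h$ strict steps, a contradiction. ∎

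We now replace the tree by a finite interpretation. The construction is a random one of the kind used by Kruckman (2019).

**Lemma 6.** *If Builder wins, then there is a solution.*

*Proof.* Let the *rank* $\rho(y)$ be the largest number of elements in a chain ending in $y$. By Lemma 5, the ranks lie in some set $\{1,\dots,N\}$. They increase strictly along each $W_v$.

The *ranked type* of an atom is its type together with the ranks of its arguments. Call a ranked type *allowed* if it belongs to a true atom of some $W_v$. By construction, every allowed ranked type belongs to some marked atom $a_v$.

Let $K$ be the set of values of the constants. For large $n$, take the domain

$$K\ \cup\ \big(\{1,\dots,N\}\times\{1,\dots,n\}\big).$$

Element $(i,c)$ has rank $i$ and lies in *column* $c$. Order the domain by rank, breaking ties arbitrarily. Interpret the atoms over $K$ as at the root.

Now process the nonempty sets $S$ of at most $r$ elements outside $K$, in order of size. For each $S$, choose which atoms with scope exactly $S\cup K$ are true. A choice is *legal* if all the atoms it makes true receive allowed ranked types. Legality depends only on the choices for subsets of $S$, and the empty choice is always legal. Choose uniformly among the legal choices, using an independent random seed for each $S$.

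Fix an atom $a$ and condition on the seeds of all subsets of $[a]$. Suppose that $a$ is true, and choose $v$ such that $a_v$ has the same ranked type. For each column $c$ not meeting $[a]$, extend the isomorphism $[a_v]\to[a]$ to a map $f_c$ on $W_v$ by sending each remaining $y$ to $(\rho(y),c)$. This map preserves ranks, so it is injective and preserves the order.

The map $f_c$ is an embedding with probability at least some $\varepsilon>0$ that does not depend on $n$ or $a$. Indeed, at most $2^\beta$ choices must match $W_v$. Each has boundedly many alternatives, and the matching choice is legal once the choices for its proper subsets match. For different columns these events are conditionally independent, because they share only the fixed seeds.

Therefore, the probability that some true atom has no such embedding is at most

$$O(n^r)\,(1-\varepsilon)^{n-r},$$

which tends to zero. Similarly, each of the $n$ columns, together with $K$, independently contains a copy of the root interpretation with probability at least $\varepsilon$.

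So for large $n$ there is an outcome in which a goal atom is true and every true atom is the marked atom of an embedded $W_v$. All its true atoms have admissible types, and all are founded by Lemma 1. It is a solution. ∎

**Proof of Theorem 4.** A solution has no simple defects. With Lemmas 4 and 6, this proves the first claim. It also shows that there is no solution iff Spoiler wins.

To verify that Spoiler wins, guess

- a set $Q$ of positions containing all possible initial ones,
- for each $(t,q)\in Q$, a set $E(t,q)$ of moves from $t$ that lead into $Q$, and
- for each $(t,q)\in Q$, a certificate that the set of the remaining moves from $t$ is infeasible.

Check the certificates, and check that every cycle of the graph $(Q,E)$ satisfies Spoiler's parity condition. The guess has doubly exponential size, and the checks take doubly exponential time.

Suppose that the checks succeed. Feasibility is preserved under supersets, so every feasible set meets $E(t,q)$. Spoiler wins by staying in the graph.

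Conversely, suppose that Spoiler wins. Let $Q$ be the set of positions in his winning region, and let $E(t,q)$ be the set of all replies of his positional strategy at $(t,q)$. The remaining moves form an infeasible set, since otherwise the strategy would pick one of them. Lemma 3 supplies the certificates. Every infinite path in $(Q,E)$ follows the strategy, so the cycle check succeeds. ∎

## Proofs of the Splitting Theorems

Let $\mathcal A$ and $\mathcal B$ be readings of $\Pi$, and let $(\tau,\nu)$ be a pair in $\mathcal B$. For each rule $R$, let $N_R$ be the quantifier-free formula saying in $(I,\mathcal X)$ that, under the given assignment, $R$ is true and no member of $\tau(R)$ supports $\mathcal X$. Define a support problem as follows.

- The context is $\Psi$ together with the sentences $\forall\mathbf X\,\big(\hat p(\mathbf X)\to p(\mathbf X)\wedge\nu^p(\mathbf X)\big)$.
- The goal predicates are the predicates $\hat p$.
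- For each $(\tau_j,\lambda_j)$ in $\mathcal A$, the program $\Delta_j$ consists of the rules of the sets $\tau_j(R)$ with $\neg\neg N_R$ added to their bodies. We extend $\lambda_j$ by $\lambda_j^{\hat p}=\bot$.

This problem has polynomial size. Its candidates are the pairs $(I,\mathcal X)$ with $I\models\Psi$ and $\emptyset\ne\mathcal X\subseteq At(I,\nu)$.

**Lemma 7.** *Some pair $(I,G)$ with $I\models\Psi$ is accepted by $\mathcal A$ and not by $\mathcal B$ iff this problem has a solution for some $(\tau,\nu)$ in $\mathcal B$.*

*Proof.* Let $G_{\mathcal X}$ be the set of all instances that satisfy their formula $N_R$ in $(I,\mathcal X)$. Since $I\models G_{\mathcal X}$, a candidate $(I,\mathcal X)$ is a solution iff $\mathcal A$ accepts $(I,G_{\mathcal X})$. Reading $\mathcal B$ does not accept this pair, because $\mathcal X$ is unfounded for $\tau(G_{\mathcal X})$.

Conversely, suppose that $\mathcal A$ accepts $(I,G)$ and $\mathcal B$ does not. Then $I\models G$, so $I$ satisfies all translations of $G$. Hence, for some $(\tau,\nu)$ in $\mathcal B$, some $\mathcal X\subseteq At(I,\nu)$ is unfounded for $\tau(G)$. This gives $G\subseteq G_{\mathcal X}$. Adding true instances creates no unfounded sets, so $\mathcal A$ accepts $(I,G_{\mathcal X})$. ∎

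**Proof of Theorem 3.** Apply Lemma 7 in both directions. The readings agree iff none of polynomially many support problems has a solution. By Theorem 4, this is in 2NEXPTIME. ∎

**Proof of Theorem 1.** By negativity, only instances of $\Pi_i$ can support a subset of $At(I,\lambda_i)$. So every $\lambda$-stable model of $G$ is a $\lambda_i$-stable model of $G_i$.

For the other implication in the definition of hereditary splitting, let $\mathcal A$ be the split reading and $\mathcal B$ the ordinary one. By Lemma 7, (a) holds iff the resulting support problem has no solution. By Theorem 4, this holds iff every candidate $(I,\mathcal X)$ has a simple defect.

An instance that supports a set is true in $I$. So an $i$-defect is a nonempty $\mathcal Y\subseteq At(I,\lambda_i)$ such that every instance of $\Pi_i$ supporting $\mathcal Y$ supports $\mathcal X$. By negativity, we may write $\Pi$ for $\Pi_i$, which gives (b). ∎

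**Proof of Corollary 1.** We claim that a partition works iff, whenever $I\models\Psi$ and $I\models G$, every minimal subset $\mathcal X$ of $At(I,\lambda)$ that is unfounded for $G$ lies within one set $At(I,\lambda_i)$.

Sufficiency holds because every unfounded set contains a minimal one. For necessity, add the facts $At(I)\setminus\mathcal X$ to $G$. Then $\mathcal X$ is the only unfounded set, so hereditary splitting places it within some $At(I,\lambda_i)$.

This criterion holds for the partition $\{\lambda\}$ and is preserved under common refinements. Up to equivalence and empty parts, there are finitely many quantifier-free partitions, and they can be listed. Test each by Theorem 3, and take the common refinement of those that work. ∎

## Lower Bounds

**Proof of Proposition 1.** Take two Datalog programs with the same input predicates, disjoint derived predicates, and nullary goals $g_1$ and $g_2$. It is undecidable whether $g_2$ is derived on every finite input on which $g_1$ is derived (Shmueli 1993). Goals with arguments can be made nullary by using new constants.

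Let $\Pi_1$ consist of both programs and the rules $u\leftarrow v,g_1$ and $u\leftarrow g_2$. Let $\Pi_2$ be $v\leftarrow u$. In each part, the derived predicates are intensional.

The parts have a common stable model that is not stable for the whole exactly when some input derives $g_1$ and not $g_2$. In that model, $u$ and $v$ are true. ∎

The remaining proofs use saturation (Eiter and Gottlob 1995). Let $\Sigma$ be a program whose predicates are divided into *input* and *derived* ones. Assume that heads contain only derived predicates and that negated formulas contain none. An *input* is an interpretation of the constants and the input predicates. We say that $\Sigma$ is *consistent* on an input if the input expands to a classical model of $\Sigma$.

With new nullary predicates $bad$, $u$ and $v$, let $\Pi_1$ consist of

- $B\wedge\neg\neg h_1\wedge\dots\wedge\neg\neg h_l\to h_1\vee\dots\vee h_l$, for each rule $B\to h_1\vee\dots\vee h_l$ of $\Sigma$ with $l\ge1$;
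- $B\to bad$, for each rule $B\to\bot$ of $\Sigma$;
- $bad\to p(\mathbf X)$, for each derived predicate $p$ of $\Sigma$;
- $bad\wedge v\to u$.

Let $\Pi_2$ be $u\to v$. Statement $\lambda_1$ makes the derived predicates, $bad$ and $u$ intensional, and $\lambda_2$ makes $v$ intensional. The context is empty.

**Lemma 8.** *An input expands to a counterexample for $\Pi_1\cup\Pi_2$ iff $\Sigma$ is inconsistent on it.*

*Proof.* Suppose that $\Sigma$ is inconsistent on the input. Let $I$ make all non-input atoms true, and select all instances. Then $I\models G$. Take a nonempty $\mathcal Y\subseteq At(I,\lambda_1)$.

If $bad\notin\mathcal Y$, then a rule of one of the last two kinds supports $\mathcal Y$. If $bad\in\mathcal Y$, then the derived atoms outside $\mathcal Y$, together with the input, violate an instance of $\Sigma$. The corresponding instance of $\Pi_1$ supports $\mathcal Y$. Finally, $u\to v$ supports $\{v\}$. So $I$ is stable for both parts, while $\{u,v\}$ is unfounded for $G$.

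Now suppose that the input expands to a model $M$ of $\Sigma$. Let $I$ be an expansion of the same input that is a $\lambda_i$-stable model of $G_i$ for $i=1,2$.

Assume that $bad$ is true in $I$, and let $\mathcal Y$ consist of $bad$ and the derived atoms true in $I$ and false in $M$. Only an instance of one of the first two kinds could support $\mathcal Y$. Its body $B$ would then be true in $M$. Because of the double negations, all head atoms of the original rule would lie in $\mathcal Y$ and be false in $M$. This contradicts $M\models\Sigma$. So $\mathcal Y$ is unfounded, contrary to $\lambda_1$-stability.

Thus $bad$ is false. Then $u$ is false for lack of support, and so is $v$. Hence $At(I,\lambda)=At(I,\lambda_1)$, and $I$ is a $\lambda$-stable model of $G$. The converse implication holds by negativity. ∎

**Proof of Proposition 2.** Let $\Sigma$ consist of the rule $c_1(\mathbf X)\vee\dots\vee c_4(\mathbf X)\leftarrow$, with predicates of arity $k$, and the four constraints

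$$\leftarrow c_i(X_1,\dots,X_k),\ c_i(X_2,\dots,X_{k+1}),\ X_1<\dots<X_{k+1}.$$

It is consistent iff the increasing $k$-tuples have a *proper* 4-coloring, that is, one in which tuples overlapping in this way receive different colors. By Ramsey's theorem, large domains have no such coloring.

For small domains we use a standard argument (Poljak and Rödl 1981). Suppose that $\chi$ properly colors the increasing $j$-tuples by $\lfloor m/2\rfloor$-element subsets of an $m$-element set. Color $(x_1,\dots,x_{j+1})$ by an element of

$$\chi(x_1,\dots,x_j)\setminus\chi(x_2,\dots,x_{j+1}).$$

This is a proper coloring with $m$ colors. On a domain with at most $m_k$ elements, start with distinct colors for the elements. After $k-1$ steps, the $k$-tuples are properly colored with $m_1=4$ colors. Now apply Lemma 8. ∎

**Proof of Theorem 2.** The upper bound is a case of Theorem 3.

For the lower bound, we reduce from the following problem. Given tile types with horizontal and vertical compatibility relations, and a word of $n$ tiles, can the square of side $2^{2^n}$ be tiled so that its bottom row begins with that word? This is 2NEXPTIME-hard by the standard simulation of Turing machines (see Börger, Grädel, and Gurevich 1997, Section 6.1).

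We build $\Sigma$ with constants $0$ and $1$, and add $0\ne1$ to every body. An input predicate $bit(X,\mathbf V)$, read at $\mathbf V\in\{0,1\}^n$, gives each element a $2^n$-bit address. A definite program of polynomial size defines the successor relation $next$ on $\{0,1\}^n$. Add the rules

$$
\begin{aligned}
carry(X,Y,\mathbf 0)&\leftarrow\\
carry(X,Y,\mathbf V')&\leftarrow carry(X,Y,\mathbf V),\ next(\mathbf V,\mathbf V'),\ bit(X,\mathbf V),\ \neg bit(Y,\mathbf V)\\
done(X,Y,\mathbf V)&\leftarrow carry(X,Y,\mathbf V),\ \neg bit(X,\mathbf V),\ bit(Y,\mathbf V)\\
done(X,Y,\mathbf V')&\leftarrow done(X,Y,\mathbf V),\ next(\mathbf V,\mathbf V'),\ \neg\neg\big(bit(X,\mathbf V')\leftrightarrow bit(Y,\mathbf V')\big)\\
succ(X,Y)&\leftarrow done(X,Y,\mathbf 1).
\end{aligned}
$$

In their least model over an input, $succ(X,Y)$ holds iff the address of $Y$ is one more than that of $X$. A similar scan derives $addr_0(X)$ iff the address of $X$ is zero, and $succ$ then defines $addr_1,\dots,addr_{n-1}$.

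Finally, add a disjunctive rule that assigns a tile to every pair $(X,Y)$. Add constraints that forbid incompatible tiles along $succ$ in either coordinate, and wrong tiles at the first $n$ addresses of the bottom row.

If a tiling exists, then $\Sigma$ is consistent on every input: take the least auxiliary relations and assign tiles by address. Conversely, consider an input with $0\ne1$ in which each address occurs once. Any model on this input contains the least auxiliary relations, so it yields a tiling. By Lemma 8, $\Pi_1\cup\Pi_2$ splits hereditarily iff a tiling exists. ∎
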